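# Lower Bounds for the Approximate Bregman Proximal Gradient Algorithm: A Square-Dini Threshold for the $O(1/N)$ Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how much continuity of the kernel's Hessian the approximate Bregman proximal gradient algorithm (ABPG) of Takahashi and Takeda needs to keep the $O(1/N)$ rate of the exact Bregman method. We consider convex composite problems and kernels whose Hessians lie between $\sigma I$ and $\kappa\sigma I$, where $\kappa>1$. The worst case is taken over all dimensions, with bounded initial distance and objective gap. For Hessians with a given concave modulus of continuity $\omega$, the worst-case error is $O(1/N)$ if and only if $\int_0^1\omega(s)^2s^{-1}ds<\infty$. This holds for every stepsize and all line search parameters. When the integral diverges, our bounds on the logarithm of the slowdown agree asymptotically up to the Armijo parameter $\alpha$. If $\omega$ is also slowly varying, one fixed separable kernel already loses the $O(1/N)$ rate. When no modulus is prescribed and the stepsize is sufficiently large, the worst-case error is $N^{-\alpha/(\alpha+\gamma)+o(1)}$, where $\gamma=(\sqrt\kappa-1)^2/(2\sqrt\kappa)$.

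**Keywords:** Bregman proximal gradient algorithms, iteration complexity, lower bounds, variable metric methods, Armijo line search

**MSC Classification:** 90C25, 90C60, 65K05

## 1 Introduction

Many regularized estimation problems have the composite form
$$\min_{x\in\mathbb R^n}\ \Psi(x):=f(x)+g(x),\tag{1.1}$$
where $f$ is differentiable and $g$ is convex. The Bregman proximal gradient algorithm (BPG) [1, 3, 12] linearizes $f$ and penalizes the step by the Bregman distance $D_\phi$ of a kernel $\phi$. If $f$ and $L\phi-f$ are convex and the stepsize satisfies $\lambda\le1/L$, its error after $N$ iterations is at most $D_\phi(x^*,x^0)/(\lambda N)$ (see [17]). This bound involves neither the dimension nor the second derivatives of $\phi$.

The subproblem of BPG is often hard to solve. Takahashi and Takeda [15] therefore replaced $D_\phi(u,x)$ by $\frac12\langle\nabla^2\phi(x)(u-x),u-x\rangle$ and added an Armijo line search. They proved convergence results for the resulting algorithm, ABPG, with strongly convex $\mathcal C^2$ kernels, and left its iteration complexity open. Fujiki et al. [8] modified the line search and extended global convergence to $g\not\equiv0$. For $g\equiv0$, ABPG and BPG discretize the same flow [9], and ABPG is closely related to the Hessian barrier algorithm of Bomze et al. [4]. One might thus expect the two algorithms to have the same complexity, at least for nearly Euclidean kernels.

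Existing results on variable metric methods do not decide this question. Bonettini et al. [5] obtained an $O(1/N)$ rate when the metrics satisfy $H_{k+1}\preceq(1+\zeta_k)H_k$ with summable $\zeta_k$. For ABPG, this is a condition on the unknown trajectory. Lee and Wright [11] allowed arbitrary bounded metrics, but their constant depends on the size of the initial level set, which the initial distance does not control. Vernimmen and Glineur [18] bounded gradient norms for gradient descent with relative errors. Qiu et al. [14] used a modulus for the variation of $\nabla^2\phi$ to analyze distributed mirror descent. The lower bound of Dragomir et al. [7] for Bregman methods has order $1/N$, so it does not separate ABPG from BPG.

We show that the answer depends on the modulus of continuity $\omega$ of $\nabla^2\phi$ through the quantity
$$\Omega(N):=\frac1{\sigma^2}\int_{1/N}^1\frac{\omega(s)^2}{s}\,ds.\tag{1.2}$$
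Table 1 lists the results. The exponent $2$ in (1.2) comes from a competition. The error in the approximate Bregman distance can push the iterates away from the solution, while convexity pulls them back. The net outward drift is quadratic in that error.

**Table 1.** Worst-case error of ABPG on convex problems with $\sigma I\preceq\nabla^2\phi\preceq\kappa\sigma I$, up to factors independent of $n$ and $N$. Here $\varepsilon>0$ is arbitrary, $p=\alpha/(\alpha+\gamma)$, and $\gamma=(\sqrt\kappa-1)^2/(2\sqrt\kappa)$. The first two lower bounds assume $\Omega(N)\to\infty$.

| Kernel | Upper bound | Lower bound |
|---|---|---|
| Hessian with modulus $\omega$ | $N^{-1}e^{\Omega(N)/(2\alpha)}$ | $N^{-1}e^{(1-\varepsilon)\Omega(N)/2}$ |
| One separable kernel, slowly varying $\omega$ | $N^{-1}e^{\Omega(N)/(2\alpha)}$ | $N^{-1}e^{\Omega(N)/400}$ |
| No prescribed modulus | $N^{-p}$ | $N^{-p-\varepsilon}$ if $\lambda L\ge\kappa+1$ |

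For the value $\alpha=0.99$ used in [15], the coefficients of $\Omega(N)$ in the first row differ by about one percent. All our examples have $g\equiv0$ and a convex, level-bounded, semialgebraic objective with a Lipschitz gradient and a unique minimizer. They therefore satisfy every assumption of the global convergence theorem in [15]. The examples depend on $N$, and their dimension grows with $N$.

Two of our tools have well-known origins. We build objectives by smoothing a maximum of linear functions, as in [10, 16]. We also trade the growth of a distance against the decay of an error, an idea used by DeVore and Temlyakov [6] for greedy approximation.

Section 2 collects definitions and two interpolation lemmas, and Section 3 defines the worst-case error. Section 4 proves the upper bounds. Section 5 constructs the examples.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and the induced operator norm, and $I$ for the identity matrix. The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on the dimension, the iteration counter, or $N$.

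## 2 Preliminaries

### 2.1 Bregman Distances

The Bregman distance of a differentiable convex function $\phi$ is
$$D_\phi(x,y)=\phi(x)-\phi(y)-\langle\nabla\phi(y),x-y\rangle.$$
The pair $(f,\phi)$ is *$L$-smooth adaptable* ($L$-smad) [3] if $L\phi\pm f$ are convex. In that case,
$$f(x)\le f(y)+\langle\nabla f(y),x-y\rangle+LD_\phi(x,y).\tag{2.1}$$

### 2.2 Moduli of Continuity

**Definition 1.** A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. It is *square-Dini* if $\int_0^1\omega(s)^2s^{-1}ds<\infty$. It is *slowly varying* if $\omega(s/2)/\omega(s)\to1$ as $s\to0$. We say that $\nabla^2\phi$ *has modulus* $\omega$ if
$$\|\nabla^2\phi(x)-\nabla^2\phi(y)\|\le\omega(\|x-y\|)\quad\text{for all }x,y.$$

By concavity, $\omega$ is subadditive and $\omega(s)/s$ is nonincreasing.

### 2.3 Interpolation

The first lemma produces an objective with prescribed gradients.

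**Lemma 2.** Let $a,\mu>0$, and let finitely many pairs $(z_k,G_k)$ in $\mathbb R^n\times\mathbb R^n$ satisfy
$$\max\{a\|z_j\|,\langle G_k,z_j\rangle\}\le\langle G_j,z_j\rangle\quad\text{for all }j,k.\tag{2.2}$$
Put $y_k=z_k+\mu G_k$. Then $\|y_j-y_k\|\ge\|z_j-z_k\|$. Moreover, there is a convex semialgebraic function $F$ with a $(1/\mu)$-Lipschitz gradient and unique minimizer $0$ such that $F(0)=0$ and
$$\nabla F(y_k)=G_k,\qquad F(y_k)=\langle G_k,z_k\rangle+\tfrac\mu2\|G_k\|^2,\qquad F(x)\ge a\|x\|-\tfrac\mu2a^2.$$

*Proof.* Let $h(z)=\max\{a\|z\|,\max_k\langle G_k,z\rangle\}$, and let
$$F(x)=\min_z\Big\{h(z)+\frac1{2\mu}\|x-z\|^2\Big\}$$
be its Moreau envelope. By (2.2), $G_k\in\partial h(z_k)$, so $z_k=\operatorname{prox}_{\mu h}(y_k)$. The proximal mapping is nonexpansive, and $F$ is convex with the $(1/\mu)$-Lipschitz gradient $(x-\operatorname{prox}_{\mu h}(x))/\mu$ [2, Chapter 6]. The function $F$ is semialgebraic because $h$ is. The remaining claims follow from $h(0)=0$ and $h\ge a\|\cdot\|$. ∎

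The second lemma changes the Hessian of a kernel near one point.

**Lemma 3.** For every $\varepsilon\in(0,1)$ there is $C_\varepsilon\ge1$ with the following property. For every $n$, every symmetric $E\in\mathbb R^{n\times n}$, and every $\varrho>0$, there is a smooth function $P$, vanishing for $\|y\|\ge\varrho$, such that:

1. $\nabla^2P(0)=E$.
2. For every $y$, there is $\chi\in[0,1]$ with $\|\nabla^2P(y)-\chi E\|\le7\varepsilon\|E\|$.
3. $\nabla^2P$ is Lipschitz continuous with constant $C_\varepsilon\|E\|/\varrho$.

*Proof.* By scaling, assume $\varrho=1$. Take a smooth $\chi_0:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. For large $T$, the function $\chi(s)=\chi_0(T^{-1}\log s)$, with $\chi(0)=1$, satisfies $|s\chi'(s)|\le\varepsilon$ and $|s^2\chi''(s)|\le\varepsilon$. Set $P(y)=\frac12\chi(\|y\|^2)\langle Ey,y\rangle$. Then
$$\nabla^2P(y)=\chi E+2\chi'(Eyy^{\mathsf T}+yy^{\mathsf T}E)+\langle Ey,y\rangle(\chi'I+2\chi''yy^{\mathsf T}),$$
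which gives (1) and (2). On the unit ball, the derivative of each term is bounded by $\|E\|$ times a constant depending only on $\chi$. This gives (3). ∎

We also use the following fact. For vectors $d\ne0$ and $e$, a suitable multiple of a reflection or of the identity is a symmetric matrix $E$ with
$$Ed=e,\qquad\|E\|=\|e\|/\|d\|.\tag{2.3}$$

## 3 The Algorithm and Its Worst-Case Error

We fix $\sigma,L,R,\Delta>0$ and $\kappa>1$, together with the algorithm parameters $\lambda>0$ and $\alpha,\eta\in(0,1)$. Constants may depend on these numbers and on $\omega$.

**Assumption 4.**

1. $\phi:\mathbb R^n\to\mathbb R$ is $\mathcal C^2$, and $\sigma I\preceq\nabla^2\phi\preceq\kappa\sigma I$.
2. $f:\mathbb R^n\to\mathbb R$ is convex and $\mathcal C^1$, and $(f,\phi)$ is $L$-smad.
3. $g$ is proper, lower semicontinuous, and convex.
4. $\Psi$ has a minimizer $x^*$ with $\|x^0-x^*\|\le R$ and $\Psi(x^0)-\Psi(x^*)\le\Delta$.

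**Algorithm 1** (ABPG [15]). For $k=0,1,2,\dots$:

1. Set $H_k=\nabla^2\phi(x^k)$ and compute
$$d^k=\operatorname*{argmin}_d\Big\{\langle\nabla f(x^k),d\rangle+g(x^k+d)+\frac1{2\lambda}\langle H_kd,d\rangle\Big\}.$$
2. Set $\rho_k=g(x^k)-g(x^k+d^k)-\langle\nabla f(x^k),d^k\rangle$.
3. Let $t_k$ be the largest $t\in\{1,\eta,\eta^2,\dots\}$ with $\Psi(x^k+td^k)\le\Psi(x^k)-\alpha t\rho_k$.
4. Set $x^{k+1}=x^k+t_kd^k$.

**Definition 5.** For $N\ge1$, let $\mathcal E(N)$ be the supremum of $\Psi(x^N)-\Psi(x^*)$ over all $n$ and all instances satisfying Assumption 4. Let $\mathcal E_\omega(N)$ be the same supremum restricted to instances in which $\nabla^2\phi$ has modulus $\omega$.

On all these instances, BPG with stepsize $1/L$ has error at most $L\kappa\sigma R^2/(2N)$.

## 4 Convergence Analysis

In this section, Assumption 4 is in force, and we write
$$\delta_k=\Psi(x^k)-\Psi(x^*),\quad e^k=x^k-x^*,\quad r_k=\|e^k\|,\quad\ell_k=\|x^{k+1}-x^k\|.$$

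### 4.1 Properties of the Algorithm

The following estimates are standard for variable metric methods (compare [11, 15]). The last one reduces the rate to a bound on $r_k$.

**Lemma 6.** We have $t_k\ge t_{\min}:=\min\{1,2\eta(1-\alpha)/(\kappa\lambda L)\}$ and
$$\sigma\|d^k\|^2\le\langle H_kd^k,d^k\rangle\le\lambda\rho_k,\qquad\langle H_kd^k,e^k\rangle\le\lambda(\rho_k-\delta_k),\tag{4.1}$$
$$\frac{\alpha\sigma}\lambda\ell_k^2\le\alpha t_k\rho_k\le\delta_k-\delta_{k+1},\tag{4.2}$$
$$\delta_N\le\frac CN\Big(1+\max_{k<N}r_k^2\Big).\tag{4.3}$$

*Proof.* The vector $-\nabla f(x^k)-H_kd^k/\lambda$ is a subgradient of $g$ at $x^k+d^k$. The subgradient inequality at $x^k$ gives the first part of (4.1). Adding the subgradient inequality at $x^*$ to $f(x^*)\ge f(x^k)-\langle\nabla f(x^k),e^k\rangle$ gives
$$-\delta_k\ge-\rho_k+\lambda^{-1}\langle H_kd^k,e^k+d^k\rangle,$$
and hence the second part.

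For $t\in(0,1]$, the convexity of $g$, (2.1), and (4.1) yield
$$\Psi(x^k+td^k)\le\Psi(x^k)-t\rho_k+\tfrac12\kappa\lambda Lt^2\rho_k.$$
This proves $t_k\ge t_{\min}$. Inequality (4.2) follows from the line search condition and (4.1).

Finally, (4.1) gives $\delta_k\le\rho_k+r_k\sqrt{\kappa\sigma\rho_k/\lambda}$, and (4.2) gives $\rho_k\le\Delta/(\alpha t_{\min})$. Thus $\delta_k^2\le C(1+r_k^2)(\delta_k-\delta_{k+1})$. If $\delta_N>0$, then $1/\delta_{k+1}-1/\delta_k\ge c/(1+r_k^2)$ for $k<N$. Summing proves (4.3). ∎

If $\delta_k=0$, the sequence is constant from then on. We therefore consider only steps with $\delta_k>0$, and put $\beta_k=(\delta_k-\delta_{k+1})/\delta_k$.

### 4.2 Rate of Convergence with a Modulus

**Theorem 7.** For every modulus $\omega$,
$$\mathcal E_\omega(N)\le\frac CN\exp\Big(\frac{\Omega(N)}{2\alpha}\Big).$$
If $\omega$ is square-Dini, then also $\sup_kr_k\le C$ on every instance whose Hessian has modulus $\omega$.

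*Proof.* Let $D_k=D_\phi(x^*,x^k)\ge\sigma r_k^2/2$. The three-point identity reads
$$D_{k+1}-D_k=\langle\nabla\phi(x^{k+1})-\nabla\phi(x^k),e^k\rangle+D_\phi(x^k,x^{k+1}).$$
The difference of gradients is within $\omega(\ell_k)\ell_k$ of $t_kH_kd^k$. By (4.1) and (4.2),
$$D_{k+1}-D_k\le-\lambda t_k\delta_k+\omega(\ell_k)\ell_kr_k+C(\delta_k-\delta_{k+1}).\tag{4.4}$$

Let $\theta(\delta)$ be the solution of $\theta\,\omega(\theta)=\delta$, and put $\theta_k=\theta(\delta_k)$ and $\omega_k=\omega(\theta_k)$. Concavity gives
$$\omega(\ell_k)\le\omega_k(1+\ell_k/\theta_k)=\omega_k+\omega_k^2\ell_k/\delta_k.$$
By (4.2), the second term contributes at most $C\omega_k^2\beta_kr_k$ to (4.4). For the first term, the inequality of arithmetic and geometric means gives
$$\omega_k\ell_kr_k-\lambda t_k\delta_k\le\frac{t_k\omega_k^2\|d^k\|^2r_k^2}{4\lambda\delta_k}\le\frac{\omega_k^2\beta_kr_k^2}{4\alpha\sigma}\le w_kD_k,\qquad w_k:=\frac{\omega_k^2\beta_k}{2\alpha\sigma^2}.$$
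Hence, for some constant $C_1$,
$$D_{k+1}\le D_k+w_k\big(D_k+C_1\sqrt{D_k}\big)+C_1(\delta_k-\delta_{k+1}).$$

The function $\Phi(D)=2\log(\sqrt{D+1}+C_1)$ is increasing and concave, with $\Phi'(D)=1/(D+1+C_1\sqrt{D+1})$. Therefore
$$\Phi(D_{k+1})\le\Phi(D_k)+w_k+C_1(\delta_k-\delta_{k+1}).$$
Since $D_0\le\kappa\sigma R^2/2$, we obtain
$$1+r_k^2\le C\exp\Big(\sum_{j<k}w_j\Big).\tag{4.5}$$

The function $\omega(\theta(\delta))^2/\delta=\omega(\theta(\delta))/\theta(\delta)$ is nonincreasing in $\delta$. Comparing the sum with an integral and substituting $\delta=s\,\omega(s)$, we find
$$\sum_{k<N}\omega_k^2\beta_k\le\int_{\delta_N}^{\Delta}\frac{\omega(\theta(\delta))}{\theta(\delta)}\,d\delta\le\int_{\theta_N}^{\theta(\Delta)}\frac{\omega(s)^2}s\,ds+\frac{\omega(\theta(\Delta))^2}2.\tag{4.6}$$
If $\theta_N\le1/N$, then $\delta_N\le\omega(1)/N$. Otherwise, the right-hand side of (4.6) is at most $\sigma^2\Omega(N)+C$, and the rate follows from (4.3) and (4.5). For a square-Dini modulus, (4.6) is bounded independently of $N$, which proves the last claim. ∎

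### 4.3 Rate of Convergence without a Modulus

Recall that $\gamma=(\sqrt\kappa-1)^2/(2\sqrt\kappa)$ and $p=\alpha/(\alpha+\gamma)$.

**Theorem 8.** We have $\mathcal E(N)\le CN^{-p}$.

*Proof.* We drop the index $k$. Expanding $(H-\sigma I)(\kappa\sigma I-H)\succeq0$ gives
$$\|Hd\|^2+\kappa\sigma^2\|d\|^2\le(1+\kappa)\sigma\langle Hd,d\rangle.$$
This implies Kantorovich's inequality $\|d\|\|Hd\|\le(1+\gamma)\langle Hd,d\rangle$. For any vector $w$, the eigenvalues of $dw^{\mathsf T}+wd^{\mathsf T}$ are at most $\|d\|\|w\|+\langle d,w\rangle$. Taking $w=-Hd$, we obtain
$$\langle d,e\rangle\langle-Hd,e\rangle\le\tfrac\gamma2\langle Hd,d\rangle r^2\le\tfrac\gamma2\lambda\rho r^2.$$

If $\langle d,e\rangle>0$, we multiply $\lambda\delta\le\lambda\rho-\langle Hd,e\rangle$ by $\langle d,e\rangle$ and use (4.2) to get
$$2t\langle d,e\rangle\le\frac\beta\alpha\big(\gamma r^2+2\|d\|r\big).$$
This inequality is trivial if $\langle d,e\rangle\le0$. Lemma 6 also gives $\|d\|\le C\sqrt\delta$ and $\ell^2\le C\beta\delta$. Expanding $r_{k+1}^2$, we conclude that
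$$1+r_{k+1}^2\le(1+r_k^2)\Big(1+\frac\gamma\alpha\beta_k+C\beta_k\sqrt{\delta_k}\Big).$$

Suppose that $\delta_N>0$. We have $\sum_{k<N}\beta_k\le\log(\Delta/\delta_N)$ and $\sum_k\beta_k\sqrt{\delta_k}\le2\sqrt\Delta$. Thus $1+r_k^2\le C\delta_N^{-\gamma/\alpha}$ for $k\le N$, and (4.3) gives $\delta_N^{1+\gamma/\alpha}\le C/N$. ∎

## 5 Lower Bounds

From now on, $g\equiv0$ and $\mu=\max\{1,\kappa/(\lambda L)\}$. Each example first drives ABPG far from the minimizer while the objective decreases. The symbols $r_k$ and $\beta_k$ are defined anew for each construction.

### 5.1 Normalization and Slow Return

We construct pairs $(f_0,\phi_0)$ for the stepsize $1$. For any $m>0$, ABPG with stepsize $\lambda$ generates the same iterates on
$$f=(m/\lambda)f_0,\qquad\phi=m\phi_0.\tag{5.1}$$
Suppose that $\phi$ is $\sigma$-strongly convex and that $f_0$ is convex with an $L_0$-Lipschitz gradient. Then $(f,\phi)$ is $L$-smad whenever $mL_0\le\lambda L\sigma$. In particular, this holds for $L_0=1/\mu$ and $m\le\kappa\sigma$.

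The next lemma turns a large distance into a large error.

**Lemma 9.** Run ABPG with stepsize $1$ on a function $F$ from Lemma 2, with $\frac12I\preceq\nabla^2\phi_0\preceq2I$. Put $C_0=16/\alpha+2\mu$. Suppose that an iterate $x^K$ of norm $r$ satisfies $F(x^K)\le2ar$ and $r/a\ge C_0N$. Then $F(x^N)\ge ar/4$.

*Proof.* By (4.2) and the Cauchy–Schwarz inequality,
$$\|x^{K+N}-x^K\|^2\le\frac{2N}\alpha F(x^K)\le\frac{4Nar}\alpha\le\frac{r^2}4.$$
Hence $F(x^N)\ge F(x^{K+N})\ge ar/2-\mu a^2/2\ge ar/4$. ∎

### 5.2 An Outward Spiral

Let $u(s)\in L^2(\mathbb R)$ be the function $\xi\mapsto(2/\pi)^{1/4}e^{-(\xi-s)^2}$. Then
$$\langle u(s),u(s')\rangle=e^{-(s'-s)^2/2},\qquad\langle\dot u(s),u(s')\rangle=(s'-s)e^{-(s'-s)^2/2}.\tag{5.2}$$
In particular, $u(s)$ and $\dot u(s)$ are orthonormal, and $\|\ddot u(s)\|=\sqrt3$.

Let $q:(0,\bar b]\to(0,1)$ be continuous and nondecreasing, with $b/q(b)\to0$ as $b\to0$. Start from $r_0=R/2$, $s_0=0$, and a small $b_0>0$. Write $q_k=q(b_k)$ and $a_k=q_kb_k$. Define $b_{k+1}$ as the solution $b\in(0,b_k)$ of
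$$a_k-bq(b)=\frac{b_k}{r_k}\big(b_k-\mu(b_k-b)\big).$$
The left-hand side decreases from $a_k$ to $0$, and the right-hand side increases from a nonpositive value to a positive one. The solution therefore exists and is unique. Set
$$\varsigma_k=\frac{b_k-\mu(b_k-b_{k+1})}{r_k},\qquad s_{k+1}=s_k+\varsigma_k,\qquad r_{k+1}=r_k+a_k.$$
Then $a_k-a_{k+1}=b_k\varsigma_k$ and $0<\varsigma_k<b_k/r_k$. Finally, define
$$u_k=u(s_k),\quad v_k=\dot u(s_k),\quad z_k=r_ku_k,\quad G_k=a_ku_k-b_kv_k,\quad y_k=z_k+\mu G_k.$$
In Sections 5.2–5.4, $o(\cdot)$ and $O(\cdot)$ refer to $b_0\to0$ and are uniform in $k$.

**Lemma 10.** For small $b_0$, the following statements hold.

1. $b_k$ decreases to $0$, and both $b_{k+1}/b_k$ and $a_{k+1}/a_k$ are $1-o(1)$.
2. $\log(r_k/r_0)\ge(1-o(1))\int_{b_k}^{b_0}q(b)^2b^{-1}db$.
3. $y_{k+1}-y_k=a_ku_k+b_kv_k+o(a_k)$.
4. For every $K$, the pairs $(z_k,G_k)_{k\le K}$ satisfy (2.2) with $a=a_K$. The resulting function $F$ on $\operatorname{span}\{u_k,v_k:k\le K\}$ satisfies
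$$F(y_k)=(1+o(1))a_kr_k\quad(k\le K),$$
$$F(y_k)-F(y_{k+1})\ge(1-q_k^2-o(1))b_k^2\quad(k<K).$$
5. For $j<k$, we have $\|y_j-y_k\|\ge r_j\big(1-e^{-(s_k-s_j)^2}\big)^{1/2}\ge b_j/2$.

*Proof.* (1) Put $\beta_k=b_k/(q_kr_k)=o(1)$. Since $q$ is nondecreasing,
$$b_{k+1}/b_k\ge a_{k+1}/a_k\ge1-\beta_k.\tag{5.3}$$
Hence $r_k\varsigma_k=(1-o(1))b_k$. If $b_k$ had a positive limit, then $a_k-a_{k+1}\ge c/r_k\ge c/(r_0+ka_0)$. This is impossible, because the last sequence is not summable.

(2) By (5.3),
$$\log\frac{r_{k+1}}{r_k}=\log(1+q_k^2\beta_k)\ge(1-o(1))q_k^2\log\frac{b_k}{b_{k+1}}.$$
We sum over $k$ and use the monotonicity of $q$.

(3) We have $u_{k+1}=u_k+\varsigma_kv_k+O(\varsigma_k^2)$ and $v_{k+1}=v_k+O(\varsigma_k)$. Therefore
$$z_{k+1}-z_k=a_ku_k+r_k\varsigma_kv_k+O(b_k^2),\qquad G_{k+1}-G_k=(b_k-b_{k+1})v_k+O(b_k^2).$$
The claim follows from the definition of $\varsigma_k$ and $b_k^2=o(a_k)$.

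(4) The polygonal line through the points $(s_k,a_k)$ has increasing slopes $-b_k$. It is convex, so $a_k-b_k(s_j-s_k)\le a_j$ for all $j,k$. By (5.2) and $a_j>0$,
$$\langle G_k,z_j\rangle=r_j\big(a_k-b_k(s_j-s_k)\big)e^{-(s_j-s_k)^2/2}\le a_jr_j=\langle G_j,z_j\rangle.$$
Also $a_K\|z_j\|\le a_jr_j$ for $j\le K$, which proves (2.2). Lemma 2 gives $F(y_k)=a_kr_k+\frac\mu2(a_k^2+b_k^2)$. The last term is decreasing in $k$ and is $O(\beta_ka_kr_k)$. It remains to note that
$$a_kr_k-a_{k+1}r_{k+1}=b_kr_k\varsigma_k-a_ka_{k+1}\ge(1-o(1))b_k^2-a_k^2.$$

(5) By Lemma 2, $\|y_j-y_k\|$ is at least the distance from $z_j$ to the line $\mathbb Ru_k$. This is the first inequality. The second follows from $s_k-s_j\ge\varsigma_j$, $\varsigma_j=o(1)$, and $r_j\varsigma_j=(1-o(1))b_j$. ∎

### 5.3 Necessity of the Square-Dini Condition

**Theorem 11.** Suppose that $\omega$ is not square-Dini. For every $\varepsilon_0\in(0,1)$, there is $c>0$ such that
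$$\mathcal E_\omega(N)\ge\frac cN\exp\Big(\frac{(1-\varepsilon_0)\Omega(N)}2\Big)\quad\text{for all }N\ge1.$$
Moreover, $\sup_k\|x^k-x^*\|$ is unbounded over the instances whose Hessian has modulus $\omega$.

*Proof.* Fix $0<\varepsilon<\min\{1,\kappa-1\}$. With $C_\varepsilon$ from Lemma 3, put
$$m=(1+\varepsilon)\sigma,\qquad\hat\omega=\frac\omega m,\qquad\vartheta=\frac1{12C_\varepsilon},\qquad q(b)=\frac{\hat\omega(\vartheta b)}{2+42\varepsilon}.$$
We have $\omega(s)/s\to\infty$ as $s\to0$, since otherwise $\omega$ would be square-Dini. Thus Lemma 10 applies, and $q_k=o(1)$. Fix $K$, and let $f_0=F$.

*Step 1: the kernel.* Put $d_k=y_{k+1}-y_k$ and $J_k=u_kv_k^{\mathsf T}+v_ku_k^{\mathsf T}$. Then $\|J_k\|=1$ and $\|J_j-J_k\|\le6|s_j-s_k|$. By Lemma 10(3), both $-G_k-d_k$ and $-2q_kJ_kd_k$ equal $-2a_ku_k+o(a_k)$. Correcting their difference by (2.3), we obtain symmetric matrices $E_k$ with
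$$(I+E_k)d_k=-G_k,\qquad E_k=-2q_kJ_k+o(q_k).\tag{5.4}$$

For $k<K$, let $P_k$ be given by Lemma 3 for $E_k$ and $\varrho=b_k/8$. Define
$$\phi_0(x)=\tfrac12\|x\|^2+\sum_{k<K}P_k(x-y_k),\qquad W=\nabla^2\phi_0-I.$$
Let $U_k$ be the ball of radius $b_k/8$ around $y_k$. By Lemma 10(5), $U_j$ and $U_k$ are at distance at least $b_j/4$ for $j<k$. Outside these balls, $W=0$. For $x\in U_k$, there is $\chi\in[0,1]$ with
$$\|W(x)+2\chi q_kJ_k\|\le15\varepsilon q_k.\tag{5.5}$$
In particular, $W=o(1)$, so $m\phi_0$ satisfies Assumption 4(1).

*Step 2: the modulus.* We show that $\|W(x)-W(x')\|\le\hat\omega(\ell)$, where $\ell=\|x-x'\|$. We may assume that $x\in U_j$ and that $x'$ lies in no ball of smaller index. There are three cases.

- Suppose that $\ell<\vartheta b_j$. Then only $P_j$ contributes at $x$ and $x'$. By Lemma 3(3), $\|E_j\|\le3q_j$, and concavity,
$$\|W(x)-W(x')\|\le\frac{24C_\varepsilon q_j\ell}{b_j}\le\hat\omega(\vartheta b_j)\frac\ell{\vartheta b_j}\le\hat\omega(\ell).$$
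- Suppose that $\ell\ge\vartheta b_j$, and that $x'$ lies either in no ball or in some $U_k$ with $s_k-s_j\le\varepsilon$. Then (5.5) and $q_k\le q_j$ give
$$\|W(x)-W(x')\|\le(2+12\varepsilon+30\varepsilon)q_j=\hat\omega(\vartheta b_j)\le\hat\omega(\ell).$$
- Suppose that $x'\in U_k$ with $s_k-s_j>\varepsilon$. Then $\ell\ge r_0(1-e^{-\varepsilon^2})^{1/2}-b_0/4$, which is bounded away from $0$. Since $W=o(1)$, the inequality holds for small $b_0$.

*Step 3: the iterates.* Start at $x^0=y_0$. Since $\|y_0\|=R/2+o(1)$ and $F(y_0)=o(1)$, the scaled instance (5.1) satisfies Assumption 4. By (5.4), the search direction at $y_k$ is $d_k$. The predicted decrease is $-\langle G_k,d_k\rangle=(1+o(1))b_k^2$, and the actual decrease is at least $(1-o(1))b_k^2$. The unit step is therefore accepted, and $x^k=y_k$ for $k\le K$. None of the smallness conditions on $b_0$ depends on $K$.

*Step 4: the error.* Let $N\ge1/b_0$, and choose $K$ as the first index with $r_K/a_K\ge C_0N$. The ratio $r_k/a_k$ tends to infinity and at most doubles in each step. Hence $r_K/a_K\le CN$, where $C$ depends on $b_0$. Since $\|y_K\|\ge r_K$, Lemma 9 gives
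$$F(x^N)\ge a_Kr_K/4\ge c\,r_K^2/N.\tag{5.6}$$

We have $Nb_K\le r_K/q_K$. If $b_K>1/N$, this yields
$$\int_{1/N}^{b_K}\frac{q(b)^2}b\,db\le q_K^2\log\frac{r_K}{q_K}\le o(1)\log\frac{r_K}{r_0}+C.$$
Whether or not $b_K>1/N$, Lemma 10(2) now implies
$$(1+o(1))\log\frac{r_K}{r_0}\ge\int_{1/N}^{b_0}\frac{q(b)^2}b\,db-C\ge\frac{\Omega(N)}{(2+42\varepsilon)^2(1+\varepsilon)^2}-C.$$
Choosing first $\varepsilon$ and then $b_0$ small, we get $r_K^2\ge c\exp((1-\varepsilon_0)\Omega(N)/2)$. This tends to infinity with $N$, and together with (5.6) it proves both claims. The finitely many smaller $N$ are covered by decreasing $c$, because $\mathcal E_\omega$ is nonincreasing. ∎

Theorems 7 and 11 give the threshold.

**Corollary 12.** For every modulus $\omega$ and every choice of the parameters in Section 3, the following statements are equivalent.

1. $\omega$ is square-Dini.
2. $\mathcal E_\omega(N)=O(1/N)$ as $N\to\infty$.
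3. $\sup_k\|x^k-x^*\|$ is bounded over all instances whose Hessian has modulus $\omega$.

**Example 13.** Let $\omega(s)=\sigma A(\log(1/s))^{-\tau}$ near $0$, where $A,\tau>0$. For $\tau>1/2$, the rate is $O(1/N)$, as it is for every Hölder modulus. For $\tau<1/2$, the quantity $\log(N\mathcal E_\omega(N))$ has exact order $(\log N)^{1-2\tau}$. In the critical case $\tau=1/2$, for every $\varepsilon\in(0,1)$ and all $N\ge2$,
$$c\,\frac{(\log N)^{(1-\varepsilon)A^2/2}}N\le\mathcal E_\omega(N)\le C\,\frac{(\log N)^{A^2/(2\alpha)}}N.$$

### 5.4 The Role of the Armijo Parameter

We next show that the dependence on $\alpha$ in Theorem 8 is unavoidable. We add to the spiral one coordinate whose sign alternates. This coordinate raises the predicted decrease and adds almost nothing to the actual decrease.

**Theorem 14.** Suppose that $\lambda L\ge\kappa+1$. For every $p_1>p$, there is $c>0$ with $\mathcal E(N)\ge cN^{-p_1}$ for all $N\ge1$. Consequently,
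$$\lim_{N\to\infty}\frac{\log\mathcal E(N)}{\log N}=-\frac\alpha{\alpha+\gamma}.$$

*Proof.* Take $p'\in(p,\min\{p_1,1\})$. Since $\alpha(1/p-1)=\gamma$, there is $\alpha'\in(\alpha,1)$ with $\alpha'(1/p'-1)<\gamma$. Define positive numbers $q,\zeta,\hat c$ by
$$q^2=\frac{1-p'}{1+p'},\qquad1+\zeta^2-q^2=\frac{1-q^2}{\alpha'},\qquad\hat c=\frac{1+\zeta^2-q^2}{1+\zeta^2+q^2}.$$
Then $1/\hat c-1=\alpha'(1/p'-1)<\gamma$. With $\nu=(\kappa-1)/(\kappa+1)$, this gives
$$1-\hat c^2<1-(1+\gamma)^{-2}=\nu^2.\tag{5.7}$$

Apply Lemma 10 with the constant function $q$ and $K=N$. Put
$$f_0(y,w)=\hat c\,(F(y)+w^2),\qquad x_k=\big(y_k,(-1)^k\zeta b_k/2\big),\qquad d_k=x_{k+1}-x_k.$$
Then
$$\nabla f_0(x_k)=\hat c\,b_k\big(qu_k-v_k,\ (-1)^k\zeta\big),\qquad d_k=b_k\big(qu_k+v_k,\ -(-1)^k\zeta\big)+o(b_k).$$
It follows that $\|\nabla f_0(x_k)+d_k\|^2=(1-\hat c^2+o(1))\|d_k\|^2$.

By (2.3) and (5.7), for small $\varepsilon$ and $b_0$ there are symmetric matrices $E_k$ with $(I+E_k)d_k=-\nabla f_0(x_k)$ and $(1+7\varepsilon)\|E_k\|\le\nu$. We apply Lemma 3 on disjoint balls around the distinct points $x_k$, $k<N$. This gives a kernel with $\nabla^2\phi_0(x_k)=I+E_k$ and $\|\nabla^2\phi_0-I\|\le\nu$ everywhere.

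Use (5.1) with $m=(\kappa+1)\sigma/2$, so that $m(1-\nu)=\sigma$ and $m(1+\nu)=\kappa\sigma$. The gradient of $f_0$ is $2$-Lipschitz, and $2m\le\lambda L\sigma$. Hence Assumption 4 holds with $x^0=x_0$ for small $b_0$.

At $x_k$, the predicted decrease of $f_0$ is $\hat c\,((1-q^2)/\alpha'+o(1))b_k^2$. By Lemma 10(4), the actual decrease is at least $\hat c\,(1-q^2-o(1))b_k^2$. Since $\alpha'>\alpha$, the unit step is accepted. Thus $x^k=x_k$ for $k\le N$.

Put $T_k=r_k/a_k$, so that $\beta_k=1/(q^2T_k)$. By (5.3),
$$T_{k+1}\le T_k\frac{1+\beta_k}{1-\beta_k}\le T_k+\frac4{q^2},$$
and hence $T_N\le CN$. Lemma 10(2) gives $r_N\ge c\,a_N^{-\hat q}$ with $\hat q=(1-o(1))q^2$. Equivalently, $r_N^{1+\hat q}\ge c\,T_N^{\hat q}$. Therefore
$$f_0(x^N)\ge c\,r_N^2/T_N\ge c\,T_N^{-(1-\hat q)/(1+\hat q)}.$$
As $b_0\to0$, the ratio $(1-\hat q)/(1+\hat q)$ tends to $p'<p_1$. This proves the lower bound, and the limit follows from Theorem 8. ∎

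For example, let $\kappa=4$. The exponent is about $0.8$ for $\alpha=0.99$ and about $0.0004$ for $\alpha=10^{-4}$.

### 5.5 Special Case: A Fixed Separable Kernel

The kernels above are not separable, and they change with $N$. We now show that neither feature is needed to lose the $O(1/N)$ rate. In the following example, a coordinate first rises and then falls. On the way down it lands between the points it visited earlier, and the kernel has a larger second derivative there.

**Theorem 15.** Suppose that $\omega$ is slowly varying and not square-Dini. There exist $c>0$ and a $\mathcal C^2$ function $\varphi:\mathbb R\to\mathbb R$ such that $\sigma\le\varphi''\le\kappa\sigma$, the function $\varphi''$ has modulus $\omega$, and the following holds. For every $N\ge1$, some instance satisfying Assumption 4 with $g\equiv0$ and $\phi(x)=\sum_i\varphi(x_i)$ has
$$\Psi(x^N)-\Psi(x^*)\ge\frac cN\exp\Big(\frac{\Omega(N)}{400}\Big).$$

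*Proof.* We use (5.1) with $m=\sigma$. Put $\hat\omega=\omega/\sigma$ and $q_k=\hat\omega(k^{-6})/3$. Time is indexed by $k\ge k_0$. In this proof, $o(\cdot)$ and $O(\cdot)$ refer to $k_0\to\infty$ and are uniform in $k$.

For $s'<s$, concavity gives
$$\omega(s)-\omega(s')\le2(s/s'-1)\big(\omega(s')-\omega(s'/2)\big).$$
Slow variation therefore implies $q_k-q_{k+1}=o(q_k/k)$. In particular, $q_k\ge k^{-1/4}$ when $k_0$ is large.

*Step 1: the trajectory.* We will choose numbers $A_k,B_k$ with
$$k\le q_k/A_k\le3k,\qquad(1-q_k)A_k\le B_k\le(1-q_k/2)A_k.\tag{5.8}$$
Put $M_{k_0}=R^2/2$ and
$$M_{k+1}=\frac{(1+A_k)^2+(1-B_k)^2}2M_k,\qquad\pi_k=\frac12-\frac{(1-B_k)^2}{2(1+A_k)^2}=(2+o(1))A_k.$$

For a horizon $K\ge k_0$, we define positive vectors $x_k$, $k_0\le k\le K$, with coordinates $i=k_0-1,\dots,K$. The initial vector is given by
$$x_{k_0,k_0-1}^2=M_{k_0},\qquad x_{k_0,K}^2=M_{k_0}\prod_{l=k_0}^{K-1}(1-\pi_l),$$
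$$x_{k_0,i}^2=M_{k_0}\pi_i\prod_{l=k_0}^{i-1}(1-\pi_l)\quad(k_0\le i<K).$$
At time $k$, we call coordinate $i$ *rising* if $i\ge k$ and *falling* if $i<k$. Set
$$(x_{k+1,i},\,G_{k,i})=\begin{cases}\big((1+A_k)x_{k,i},\ -A_kx_{k,i}\big),&i\ge k,\\ \big((1-B_k)x_{k,i},\ (1+q_k)A_kx_{k,i}\big),&i<k,\end{cases}$$
and $z_k=x_k-\mu G_k$. By induction, the rising and falling parts of $x_k$ each have squared norm $M_k$. Moreover, $x_{k,k}^2=\pi_kM_k$ for $k<K$.

*Step 2: the choice of $A_k$.* Start with $A_{k_0}=q_{k_0}/(2k_0)$. Given $A_k$ and $B_k$ satisfying (5.8), define $A_{k+1}$ by
$$\langle G_{k+1},z_k\rangle=\langle G_k,z_k\rangle.\tag{5.9}$$
We drop the index $k$ from scalars and write a prime for $k+1$. The two sides of (5.9) are
$$\langle G_k,z_k\rangle=AM\big[(1+q)(1-\mu(1+q)A)-(1+\mu A)\big]=AM\big[q-2\mu A+o(A)\big]$$
and
$$\begin{aligned}\langle G_{k+1},z_k\rangle&=A'M\big[(1+q')(1-B)(1-\mu(1+q)A)+((2+q')\pi-1)(1+A)(1+\mu A)\big]\\&=A'M\big[q+2A-2\mu A+o(A)\big].\end{aligned}$$
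Here we used $q-q'=o(A)$. With $\beta=A/q=o(1)$, we obtain
$$A'=\big(1-(2+o(1))\beta\big)A,\qquad q'/A'=q/A+2+o(1).\tag{5.10}$$
Thus $A_k$ decreases, and the first condition in (5.8) persists for every admissible $B_k$. Note that $A=o(\beta)$.

*Step 3: the choice of $B_k$.* For $i\le k<K$, we have $x_{k,i}\ge1/k$. Indeed, $x_{k_0,k_0-1}\ge1/k_0$ and $x_{i,i}^2\ge A_iR^2/2\ge i^{-2}$ for $i\ge k_0$. Each later step $l$ multiplies the coordinate by at least $1-A_l\ge l/(l+1)$.

The interval for $B_k$ in (5.8) has length at least $k^{-2}$. There are at most $k^2$ numbers of the form $1-x_{j,i}/x_{k,i}$ with $j\le k$ and $i<k$. We can therefore choose $B_k$ at distance at least $k^{-5}$ from all of them. Then
$$|x_{k+1,i}-x_{j,i}|\ge k^{-6}\quad\text{for all }i\le k\text{ and }j\le k.\tag{5.11}$$
For $i=k$, this follows instead from $x_{k+1,k}-x_{j,k}\ge A_k/k$. These choices use only previously defined scalars and do not depend on $K$.

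*Step 4: the objective.* Fix $k<K$, and put $\Gamma=G_{k+1}-G_k$ and $d=x_{k+1}-x_k$. By (5.10),
$$\Gamma_i=-(2+o(1))\beta G_{k,i}\quad(i\ne k),\qquad\Gamma_k=(2+o(1))Ax_{k,k}.$$
In particular, $\Gamma_i<0$ for $i<k$ and $\Gamma_i>0$ for $i>k$. Since $\pi=o(\beta)$, we also have
$$-\langle G_k,d\rangle=(2+o(1))A^2M,\quad\langle\Gamma,d\rangle=(4+o(1))\beta A^2M,\quad\|\Gamma\|^2=o(\beta A^2M).\tag{5.12}$$
Using (5.9) and $z_{k+1}-z_k=d-\mu\Gamma$, we get
$$\langle\Gamma,z_k\rangle=0,\qquad\langle\Gamma,z_{k+1}\rangle=(4+o(1))\beta A^2M.\tag{5.13}$$

We claim that $\langle\Gamma,z_j\rangle\le0$ for $j\le k$ and $\langle\Gamma,z_j\rangle\ge0$ for $j>k$. For each $l$, the ratio $z_{l+1,i}/z_{l,i}$ depends only on the sign of $i-l$:
$$\frac{z_{l+1,i}}{z_{l,i}}=\begin{cases}1+A_l+o(A_l),&i>l,\\1+(1-2\mu)A_l+o(A_l),&i=l,\\1-A_l+o(A_l),&i<l.\end{cases}\tag{5.14}$$

First let $j\le k$. The first ratio in (5.14) is the largest. Hence there is $\vartheta>0$ with $z_{j,i}=\vartheta z_{k,i}$ for $i\ge k$ and $z_{j,i}\ge\vartheta z_{k,i}$ for $i<k$. The signs of $\Gamma$ give $\langle\Gamma,z_j\rangle\le\vartheta\langle\Gamma,z_k\rangle=0$.

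Next let $j>k$. There is $\vartheta>0$ with $z_{j,i}=\vartheta z_{k+1,i}$ for $i\le k$ and $z_{j,i}\ge\vartheta z_{k+1,i}$ for $i\ge j$. For $k<i<j$, (5.14) and the monotonicity of $A_l$ give
$$z_{j,i}\ge\vartheta z_{k+1,i}(1+A_i)^{i-k-1}(1-2\mu A_i).$$
The product of the last two factors is at least $1$ when $i-k-1\ge4\mu$. For each of the $O(1)$ remaining indices, it is at least $1-2\mu A$. For these indices, $x_{k,i}^2\le\pi_iM=O(AM)$, so $\Gamma_iz_{k+1,i}=O(\beta A^2M)$. By (5.13),
$$\langle\Gamma,z_j\rangle\ge\vartheta\big(\langle\Gamma,z_{k+1}\rangle-O(\beta A^3M)\big)\ge0.$$

This proves the claim. Telescoping gives $\langle G_k,z_j\rangle\le\langle G_j,z_j\rangle$ for all $j,k$. Moreover,
$$\langle G_k,z_k\rangle/\|z_k\|=(1+o(1))A_kq_k\sqrt{M_k/2},$$
and $A_kq_k\sqrt{M_k}$ decreases by (5.10) and $M'/M=1+o(\beta)$. Thus (2.2) holds with $a=A_Kq_K\sqrt{M_K}/2$. Lemma 2 gives a function $F$ with $\nabla F(x_k)=G_k$.

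*Step 5: the kernel.* For $k<K$, assign to the point $x_{k,i}$ the value $1$ if $i\ge k$. If $i<k$, assign to it the value $(1+q_k)A_k/B_k\in[1,1+3q_k]$.

Within one coordinate, these values have modulus $\hat\omega$. To see this, take times $j<k$.

- If the coordinate is rising at both times, the values agree.
- If it is falling only at time $k$, the values differ by at most $3q_k=\hat\omega(k^{-6})$. By (5.11), the points are at least $k^{-6}$ apart.
- If it is falling at both times, the values differ by at most $\hat\omega(j^{-6})$. The points are at least $x_{j,i}-x_{j+1,i}\ge j^{-6}$ apart.

There are countably many pairs $(K,i)$, and each gives a finite set of points. Translate these sets by numbers $x^*_{K,i}$ so that their mutual distances are at least $1$. On their union $Z$, the assigned values define a function $\psi$ with modulus $\hat\omega$, because $3q_{k_0}\le\hat\omega(1)$. Following McShane [13], define $\varphi_0$ by
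$$\varphi_0''(s)=\min\Big\{1+3q_{k_0},\ \inf_{s'\in Z}\big(\psi(s')+\hat\omega(|s-s'|)\big)\Big\}.$$
The right-hand side extends $\psi$, has modulus $\hat\omega$, and takes values in $[1,\min\{\kappa,2\}]$ for large $k_0$. Set $\varphi=\sigma\varphi_0$.

For a given $K$, let $x^*=(x^*_{K,i})_i$, take $f_0=F(\cdot-x^*)$, and start at $x^*+x_{k_0}$. Assumption 4 holds because $\|x_{k_0}\|=R$ and $F(x_{k_0})=o(1)$. By construction, the search direction at $x^*+x_k$ is $d=x_{k+1}-x_k$. Convexity and (5.12) give
$$F(x_k)-F(x_{k+1})\ge-\langle G_k+\Gamma,d\rangle=-(1-o(1))\langle G_k,d\rangle.$$
Each unit step is therefore accepted, and ABPG reaches $x^*+x_K$.

*Step 6: the error.* Put $r=\|x_K\|=\sqrt{2M_K}$. Then
$$F(x_K)=(1+o(1))A_Kq_KM_K\le2ar,\qquad\frac ra=\frac{2\sqrt2}{A_Kq_K}\le K^2.$$
The ratio $r/a$ tends to infinity with $K$ and at most doubles when $K$ increases by one. Fix a sufficiently large $k_0$, and choose the first $K\ge k_0$ with $r/a\ge C_0N$. Then $K^2\ge N$ and $r/a\le CN$. Lemma 9, applied after translation, bounds the error after $N$ iterations from below by $cM_K/N$.

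Finally, (5.8) gives $M_{k+1}/M_k\ge1+A_k-B_k\ge1+q_k^2/(6k)$. Hence
$$\log\frac{M_K}{M_{k_0}}\ge\sum_{k=k_0}^{K-1}\frac{q_k^2}{7k}\ge\int_{k_0}^K\frac{\hat\omega(s^{-6})^2}{63s}\,ds=\frac{\Omega(K^6)-\Omega(k_0^6)}{378}.$$
Since $K^6\ge N$, the theorem follows. ∎

## 6 Conclusion

We have studied the iteration complexity of ABPG on convex problems whose kernel has a Hessian bounded above and below. Uniformly in the dimension, a modulus of continuity for the Hessian guarantees the $O(1/N)$ rate exactly when it is square-Dini. The $\mathcal C^2$ assumption of [15] therefore cannot yield the complexity of BPG, even for a fixed separable kernel with $\kappa$ arbitrarily close to $1$. Without a modulus, and for $\lambda L\ge\kappa+1$, the exact exponent is $\alpha/(\alpha+\gamma)$.

Three questions remain open: the exact coefficient of $\Omega(N)$ between $1/2$ and $1/(2\alpha)$, the exponent of $\mathcal E(N)$ for $\lambda L<\kappa+1$, and the worst case in a fixed dimension.
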